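# The Price of Removing MaskGIT's Temperature: Two Rounds versus Almost One Round per Token

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayakawa et al. showed that the MaskGIT sampler implicitly lowers the sampling temperature. They proposed to remove this bias and to gain efficiency from index selection instead. We determine how much this can cost. We construct a distribution on $D$ tokens that MaskGIT samples in two rounds with vanishing total variation error, while every unbiased choose-then-sample algorithm needs almost $D$ rounds, however it selects indices. The gap requires randomness: under deterministic index selection, any temperature can be removed at the cost of a factor $O(\log D)$ in rounds, and this factor is tight. Finally, we show that temperature cancels the error of parallel unmasking on all weakly coupled Ising models. For the $n$-round moment sampler, the correct Gumbel temperature is $n-1$. This gives a polynomial separation even for binary tokens.

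## 1 Introduction

Masked diffusion models save computation by unmasking several tokens per round, each drawn from its own conditional marginal. The MaskGIT sampler (Chang et al., 2022) does this well with very few rounds. Hayakawa et al. (2026) approximated it by a *choose-then-sample* (CTS) algorithm, the moment sampler, which selects positions and then draws their tokens at a lowered temperature. They attributed MaskGIT's degradation at large step counts to this temperature. They then removed it and improved the index selection of the resulting *unbiased* algorithm.

Their experiments suggest that something is lost. With eight steps on ImageNet, MaskGIT attains an FID of 18.95, and temperature with random indices attains 20.83. The unbiased moment sampler attains 48.42. Could a better selection rule always close such a gap? For fixed batches, exact marginals minimize the forward KL divergence, so one might expect that it could.

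We prove that it cannot. Our contributions are as follows.

- In Section 3.1, we give a target on which two rounds of MaskGIT suffice, but unbiased CTS algorithms cannot save even a small fixed fraction of the $D$ rounds (Theorem 1). The bound covers every adaptive, randomized selection rule, even one that knows the target.
- In Section 3.2, we show that under deterministic index selection, temperature is worth at most a factor $O(\log D)$, and that this factor is attained (Theorem 2).
- In Section 4, we identify the output of MaskGIT on a weakly coupled Ising model as the same model with rescaled couplings (Theorem 3). This yields a binary target on which four rounds of MaskGIT replace $\Omega(D^{1/5})$ unbiased rounds (Theorem 4).

## 2 Preliminaries

Let $q$ be a distribution on $\mathcal S^D$, where $\mathcal S$ is finite. A *state* $(I,x_I)$ lists the unmasked positions and their tokens. The model returns the exact marginals $q_{j|I}(\cdot|x_I)$, and arbitrary distributions at states of probability zero. The *error* of a sampler is the total variation distance $d_{\rm TV}$ between its output law and $q$. We write $|v|$ for the Euclidean norm and $\|J\|$ for the operator norm.

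### 2.1 Choose-then-sample algorithms

In each round, a CTS algorithm chooses a batch $B\subset[D]\setminus I$. It then draws the tokens $x_j$, $j\in B$, independently, with probabilities proportional to $q_{j|I}(\cdot|x_I)^\gamma$. The batch and its size may depend on the whole history, on $q$ and on private randomness. The algorithm is *unbiased* if $\gamma=1$. It has *$n$ rounds* if every run uses at most $n$.

Let $R_\epsilon(q)$ be the least number of rounds of an unbiased CTS algorithm with error at most $\epsilon$. One-by-one unmasking is exact (Hayakawa et al., 2026, Proposition 3), so $R_\epsilon(q)\le D$.

The unbiased class includes Halton scheduling (Besnier et al., 2025), entropy-bounded unmasking (Ben-Hamu et al., 2025), and the U-Moment and Hybrid samplers of Hayakawa et al. It also includes the idealization of their partial caching in which each intermediate step is exact and counts as a round.

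### 2.2 MaskGIT and moment samplers

Let $p_j$ be the current marginals, $k$ the batch size, $\alpha$ the Gumbel temperature and $\xi_j$ independent standard Gumbel variables. We consider three biased samplers.

- **MaskGIT** proposes $x_j\sim p_j$ at every masked position and keeps the $k$ proposals with the largest $\log p_j(x_j)+\alpha\xi_j$.
- **Moment** is the CTS algorithm with $\gamma=1+1/\alpha$ that selects the $k$ largest values of $\log\sum_xp_j(x)^\gamma+\xi_j$.
- **Temp** is the CTS algorithm with $\gamma=1+1/\alpha$ and a uniformly random batch.

The value $\alpha=\infty$ means uniform selection without tempering.

## 3 Index selection cannot replace temperature

### 3.1 Words and lists

An unbiased algorithm decides *where* to unmask. Temperature also decides *which kind of token* appears first. We exploit this with a target in which one kind must be generated first but occupies random positions.

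Fix $\alpha_0>0$ and $\eta\in(0,1/8]$. For even $D$, put
$$m=D/2,\qquad V=D^3,\qquad L=\lceil\max\{1+3\alpha_0,\,16/\eta\}\rceil,\qquad \delta=\sqrt{(\log D)/D}.$$
The vocabulary $\mathcal S=[V]\cup[V]^L$ consists of *words* and *lists*, and its size is polynomial in $D$. Define two laws.

- Under $q^0$, draw a uniform $m$-element set $W\subset[V]$. Place its words at $m$ distinct uniformly random positions. Fill the other positions with independent uniform elements of $W^L$.
- Under $q^1$, one uniformly random word fills all positions.

The target is $q=(1-\delta)q^0+\delta q^1$. The small second component ensures that MaskGIT's first round has enough word proposals.

**Theorem 1 (Two biased rounds can be worth almost $D$ unbiased rounds).** *For all sufficiently large even $D$, this target satisfies the following.*

*(a) For every $\alpha\in(0,\alpha_0]$, each of MaskGIT, Moment and Temp has error at most $2\delta$ with two rounds of size $D/2$. The second round may be tempered or not.*

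*(b) Every unbiased CTS algorithm with $n$ rounds has error at least*
$$1-\exp\left(-\frac1{120}\left(\frac{(1-2\eta)D}{n}-1\right)\right)-2\delta .$$

The proof is given in Appendix A. The unbiased error thus tends to one whenever $n=o(D)$, and
$$R_{\eta/200}(q)>(1-3\eta)D$$
for large $D$. One round of MaskGIT is itself an unbiased CTS algorithm, and $D$ unbiased rounds always suffice. The separation is therefore the largest possible, up to the factor $1-3\eta$.

The mechanism is simple. Each word is much more probable than each list, so a biased sampler first generates $W$. The lists are then independent. An unbiased sampler must generate lists early. These lists name words that must later appear exactly once, and parallel unmasking duplicates them.

### 3.2 Why random index selection is essential

Call a sampler *deterministically ordered* if each batch is a function of the history, and its tokens are drawn independently from arbitrary laws determined by the history. This allows any temperature, truncation or guidance.

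**Theorem 2 (With deterministic ordering, temperature is worth a logarithmic factor).**

*(a) If a deterministically ordered sampler with $n$ rounds has error at most $\epsilon$ on $q$, then*
$$R_{13\sqrt\epsilon}(q)\le n\,(1+\lceil\log_2D\rceil).$$

*(b) Fix $\alpha>0$ and $\epsilon\in(0,1/4]$. There are binary targets on which one CTS round with $\gamma=1+1/\alpha$ has error at most $\epsilon+o(1)$, while $R_{1/2}(q)=\Omega(\log D)$.*

The proof is given in Appendix B. By part (a), deterministically ordered samplers need $\Omega(D/\log D)$ rounds to reach error $1/676$ on the target of Theorem 1. Its two-round samplers thus need both temperature and random selection.

## 4 Temperature as a correction for parallel unmasking

We now turn to a standard family with a binary vocabulary. For a symmetric matrix $J$ with zero diagonal, let
$$q_J(x)\propto\exp(\tfrac12x^\top Jx),\qquad x\in\{\pm1\}^D .$$

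We start with an informal calculation for $n$ equal rounds. Two positions share a round with probability about $1/n$, and their coupling is then lost. Otherwise the later token feels the coupling multiplied by $\gamma$. On average, $J$ is multiplied by $(1-1/n)\gamma$.

To state this precisely, let round $\ell$ use Gumbel temperature $\alpha_\ell\in(0,\infty]$. Define
$$\gamma_\ell=\begin{cases}1+\dfrac1{\alpha_\ell}&\text{for Moment and Temp},\\[2mm] 1+\dfrac{n-\ell}{\alpha_\ell}\log\Big(1+\dfrac1{n-\ell}\Big)&\text{for MaskGIT, with }\gamma_n=1,\end{cases}\qquad \kappa=\frac2{n^2}\sum_{\ell=1}^n(\ell-1)\gamma_\ell .$$

**Theorem 3 (The samplers rescale weak couplings).** *Fix $n\ge2$ and $\alpha_1,\dots,\alpha_n$. Let $n$ divide $D$, and let $P$ be the output law of MaskGIT, Moment or Temp on $q_J$ with $n$ equal rounds. Then*
$$d_{\rm TV}(P,q_{\kappa J})\le C\,\|J\|\,D^{1/4},$$
*where $C$ depends only on $n$ and the $\alpha_\ell$.*

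For Moment and Temp with constant $\alpha$,
$$\kappa=\Big(1-\frac1n\Big)\Big(1+\frac1\alpha\Big),\qquad\text{so}\qquad\kappa=1\iff\alpha=n-1 .$$
For MaskGIT with four rounds, $\kappa=\frac34+\frac{\log3}{4\alpha}$, so the correct choice is $\alpha=\log 3$. These choices do not depend on $J$.

At fixed $\alpha$, too few rounds weaken the couplings and too many strengthen them. This agrees qualitatively with the MAGE experiment of Hayakawa et al., where MaskGIT's best tabulated $\alpha$ is $3,6,12$ at $8,16,32$ steps, although their schedules differ from ours.

The next result shows that index selection cannot reproduce the cancellation.

**Theorem 4 (Separation for binary tokens).** *Let $D$ be a power of two, $H$ the symmetric Sylvester–Hadamard matrix of order $D$, and $J=\frac12D^{-4/5}(H-\operatorname{diag}H)$. Take $q_J$ as the target.*

*(a) In the setting of Theorem 3, the error is $O(D^{-1/20})$ if $\kappa=1$, and tends to one otherwise.*

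*(b) Every unbiased CTS algorithm with $n$ rounds has error at least $1-CnD^{-1/5}$, where $C$ is an absolute constant.*

Both theorems are proved in Appendix C.

## 5 Related work

**Temperature in parallel unmasking.** Hayakawa et al. (2026) identify MaskGIT's implicit temperature. He et al. (2026) refine the one-round token law for large batches, and find experimentally that this law accounts for almost all of the gain from ranking. Our $\gamma_\ell$ for MaskGIT is the linearization of their law. The underlying exponential clocks are classical (see Pitman and Tran, 2015).

The closest theorem is that of Amin, Yin and Khanna (2026). They show that temperature one is generically not a stationary point of a parallel sampler's output KL divergence. That statement compares temperatures under one schedule. We compare a tempered sampler with all unbiased selection rules and determine the worst-case gap in rounds.

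Han (2026) computes the first-order damping of interactions under untempered schedules, including the pair factor used informally above. His expansion requires the density relative to a product law to be uniformly within $O(1/D)$ of one. Theorem 3 also covers targets whose distance from the product of their marginals tends to one.

**Round complexity at temperature one.** Lavenant and Zanella (2025) and Chen, Cong and Li (2025) optimize schedules for random orders. Wen et al. (2026) prove lower bounds for deterministic adaptive rules, including a linear bound for permutations. The duplication argument in Theorem 1 is borrowed from that example, which also appears in Kang et al. (2025). Li, Jin and Wei (2026) and Wu (2026) show that mixing schedules can help substantially, so deterministic lower bounds do not automatically extend. Our lower bounds test the final output and cover randomized rules.

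Theorem 2 uses random orders as in Anari, Gao and Rubinstein (2024), geometric batch sizes as in the scheduling literature, and a stopping argument for Hellinger processes (Jacod and Shiryaev, 2003).

## 6 Conclusion

Removing MaskGIT's temperature can multiply the number of rounds by $\Theta(D)$, whatever index selection replaces it. Under deterministic ordering, the worst factor is $\Theta(\log D)$.

These results assume exact marginals, and they do not say that temperature helps on every target. The vocabulary in Theorem 1 is a polynomial of large degree. For binary tokens, the largest separation lies between $\Omega(D^{1/5})$ and $O(D)$, and we leave its order open.

## A Proof of Theorem 1

### A.1 The biased samplers

At the empty state, all positions have the same marginal $p$. A word $w$ has $p(w)=(1+\delta)/(2V)$. A list $y$ with $d\ge1$ distinct entries has
$$p(y)\le\tfrac12m^{-L}(m/V)^d\le m^{1-L}p(w).$$
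Hence $(p(y)/p(w))^{1/\alpha}\le m^{-3}$. Say that the first round *succeeds* if it unmasks $m$ distinct words.

For Moment and Temp, each tempered draw is a list with probability at most $m^{-3}$. The failure probability is at most $m^{-2}+m^2/V$.

For MaskGIT, failure requires one of three events.

1. Fewer than $m$ proposals are words. By Hoeffding's inequality, this has probability at most $e^{-\delta^2D/2}=D^{-1/2}$.
2. A list proposal outranks a word proposal. There are at most $m^2$ such pairs, and each is inverted with probability at most $(p(y)/p(w))^{1/\alpha}$. The total is at most $1/m$.
3. Two proposals are the same word. This has probability at most $D^2/V=1/D$.

Given success, the state is uniform among states consisting of $m$ distinct words, by symmetry in positions and in words. Such a state excludes $q^1$ and determines $W$. Every remaining marginal is uniform on $W^L$, which tempering preserves. The output law given success is therefore $q^0$. The error is at most $\delta+D^{-1/2}+3/D\le2\delta$. ∎

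### A.2 The unbiased samplers

Call a state *valid* if it has positive $q^0$-probability. A valid output is reached only through valid states. The error is at least $1-\delta-\mathbb P(\text{valid output})$, so we bound the last probability. Below, $c>0$ depends only on $\alpha_0$ and $\eta$.

A word is *seen* if it occurs in the state, as a token or inside a list. Conditionally on a valid state, $q^0$ has the following description.

- **(F1)** $W$ consists of the seen words and a uniform set of $m-\#\{\text{seen words}\}$ others. Indeed, the state has the same likelihood for every $W$ containing the seen words.
- **(F2)** Given $W$, its words that are not yet tokens occupy distinct uniform masked positions. The other masked positions carry independent uniform lists over $W$.

A valid state is compatible with $q^1$ only if it is empty or consists of one word. The posterior weight of $q^1$ is then at most $2\delta$.

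**Step 1: many words are seen early.** Number the draws $1,\dots,D$ by round, and by position within each round. Put $t_0=\lfloor\eta D\rfloor$. Call draw $t\le t_0$ *early* if its round starts from a valid state with fewer than $m/2$ seen words.

For an early draw, let $Y_t$ count the distinct words that occur in it and in no previous draw. For the other $t\le t_0$, put $Y_t=L$.

An early draw is a list with probability at least $(1-2\delta)(m-t_0)/D\ge1/3$. By (F1) and (F2), such a list contains on average at least
$$\tfrac m2\big(1-(1-1/m)^L\big)\ge L/4$$
distinct words that were unseen at the start of the round. All unseen words are equally likely to occur. At most a fraction $LD/(V-m)\le1/4$ of them occur in previous draws of the same round. Thus $\mathbb E[Y_t\mid\text{past}]\ge L/16$.

These conditional means sum to at least $D-1/\eta$, and $0\le Y_t\le L$. Azuma's inequality gives $\mathbb P(\sum_tY_t\le m)\le e^{-cD}$.

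A valid output contains only $m$ distinct words. Outside an event of probability $e^{-cD}$, it therefore requires a round that starts from a valid state with fewer than $t_0$ tokens and at least $m/2$ seen words. Condition on the history at the start of the first such round. Let $U$ be the set of words that are then seen but not yet tokens. We have $|U|\ge m/2-t_0\ge D/8$, and $q^1$ is excluded from now on.

**Step 2: these words stay dense.** From this round on, let $N_\ell$ be the number of masked positions at the start of round $\ell$, and $k_\ell$ the batch size. Let $r_\ell$ be the number of words of $U$ that are not yet tokens. Call the round *active* if it starts from a valid state and $N_\ell>\eta D$.

By (F2), each draw of an active round equals each of these $r_\ell$ words with probability $1/N_\ell$. The number $Z_\ell$ of draws that hit them is $\operatorname{Bin}(k_\ell,r_\ell/N_\ell)$. If the next round is also active, then $r_{\ell+1}=r_\ell-Z_\ell$, so
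$$\frac{r_{\ell+1}}{N_{\ell+1}}-\frac{r_\ell}{N_\ell}=-\frac{Z_\ell-k_\ell r_\ell/N_\ell}{N_\ell-k_\ell}.$$

Sum the right side over active rounds with $N_\ell-k_\ell>\eta D$. Expanded draw by draw, the sum is a martingale with at most $D$ increments, each bounded by $1/(\eta D)$. By the maximal form of Azuma's inequality, it stays above $-1/16$ except with probability $e^{-cD}$. The initial ratio is at least $1/8$. Outside this event, $r_\ell/N_\ell\ge1/16$ in all active rounds.

**Step 3: parallel draws duplicate them.** An active round preserves validity only if none of the $r_\ell$ words is drawn twice. Multinomial counts satisfy $\mathbb P(X_i\le a_i\text{ for all }i)\le\prod_i\mathbb P(X_i\le a_i)$ (Mallows, 1968). The round therefore preserves validity with probability at most
$$\left(1-\binom{k_\ell}2\frac{(1-1/N_\ell)^{k_\ell-2}}{N_\ell^2}\right)^{r_\ell}\le e^{-a_\ell},\qquad a_\ell:=\frac{r_\ell k_\ell(k_\ell-1)}{2eN_\ell^2}.$$
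Put $a_\ell=0$ in inactive rounds. Then $\mathbf 1\{\text{valid after round }\ell\}\exp(\sum_{\ell'\le\ell}a_{\ell'})$ is a supermartingale, and so
$$\mathbb P\Big(\text{valid output},\ \sum_\ell a_\ell\ge a\Big)\le e^{-a}.$$

We may assume $n\le(1-2\eta)D$. On a valid run, the active rounds unmask $M\ge(1-2\eta)D\ge3D/4$ tokens. Outside the event of Step 2, Cauchy–Schwarz gives
$$\sum_\ell a_\ell\ge\frac{M^2/n-M}{32eD}\ge\frac1{120}\left(\frac{(1-2\eta)D}n-1\right).$$
The two exceptional events have total probability at most $2e^{-cD}\le\delta$, which proves (b). ∎

## B Proof of Theorem 2

### B.1 Removing the temperature

Write $d_H^2(p,p')=1-\sum_x\sqrt{p(x)p'(x)}$, so that $d_H^2\le d_{\rm TV}$. Let $P$ be the output law of the given sampler and $r_j$ its token law at position $j$ of the current batch. On histories that it never reaches, let its rule request all remaining positions.

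**The new algorithm.** Draw a uniform permutation $\pi$ of $[D]$ and independent cut points $c_i$, uniform on $\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$. Follow the given batch rule, but order each batch by $\pi$ and split it after $c_0,c_1,\dots$ positions. Unmask each piece in one unbiased round. Each batch takes at most $1+\lceil\log_2D\rceil$ rounds.

Let $\omega=(\pi,(c_i))$. Let $\mathbf P$ and $\mathbf Q$ be the laws of $(\omega,x)$ under which $x$ is independent of $\omega$ and has law $P$ and $q$, respectively. Let $\mathbf P'$ be the law under the new algorithm. Expectations below are under $\mathbf P$.

The pair $(\omega,x)$ determines a reveal order $j_1,\dots,j_D$. Write $q_{j|t}$ for the marginal after $t$ reveals. Let $\mathcal F_t$ be generated by the cut points and the first $t$ positions and tokens. Given $\mathcal F_t$, the rest of the current batch is in uniform order under both $\mathbf P$ and $\mathbf Q$. The next token has law $r_{j_{t+1}}$ under $\mathbf P$ and $q_{j_{t+1}|t}$ under $\mathbf Q$.

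**Step 1: the marginals are close to the $r_j$.** Set
$$Z_t=\prod_{s=1}^t\sqrt{q_{j_s|s-1}(x_{j_s})/r_{j_s}(x_{j_s})}.$$
Let $a_t$ be the average of $d_H^2(r_j,q_{j|t})$ over the unrevealed positions of the current batch. Then $\mathbb E[Z_{t+1}|\mathcal F_t]=Z_t(1-a_t)$. Telescoping gives $\sum_t\mathbb EZ_ta_t=d_H^2(P,q)\le\epsilon$, so
$$\mathbb E\sum_ta_t\mathbf 1\{Z_t\ge\tfrac12\}\le2\epsilon.\tag{1}$$

Let $E$ be the event that some $Z_t<1/2$. Splitting $E$ by the first such time gives $\mathbf Q(E)\le\mathbf P(E)/4$. Since $\mathbf P(E)-\mathbf Q(E)\le\epsilon$, we get $\mathbf P(E)\le4\epsilon/3$.

**Step 2: stale marginals are also close.** Let $t^*$ be the number of tokens revealed before the round containing draw $t+1$, and put $b_t=d_H^2(r_{j_{t+1}},q_{j_{t+1}|t^*})$. Let $w_t$ be the length of the round starting at time $t$, or zero if there is none. Given $\mathcal F_t$, the sum of the $b_s$ over that round has mean $w_ta_t$.

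A round starts at offset $u\in[2^i,2^{i+1})$ of a batch with probability $2^{-i}$, and then has length at most $3\cdot2^i$. The round at offset zero has length one. Hence $\mathbb E[w_t|\pi,x]\le3$. Since $a_t$ and $Z_t$ are functions of $(\pi,x)$, (1) gives
$$\mathbb E\sum_tb_t\mathbf 1\{Z_{t^*}\ge\tfrac12\}\le6\epsilon.\tag{2}$$

**Step 3: total variation.** Define $Z'_t$ like $Z_t$, using the stale marginals $q_{j_s|(s-1)^*}$. In the filtration generated by $\omega$ and the revealed tokens, $(Z_t')^2$ is the likelihood ratio of $\mathbf P'$ to $\mathbf P$, and $Z'_{t+1}$ has conditional mean $Z'_t(1-b_t)$.

Let $\sigma$ be the first time that $Z_t<1/2$ or $Z'_t>2$, capped at $D$. By (2),
$$1-\mathbb EZ'_\sigma=\mathbb E\sum_{t<\sigma}Z'_tb_t\le12\epsilon .$$
Since $\mathbb E(Z'_\sigma)^2\le1$, it follows that $\mathbb E(Z'_\sigma-1)^2\le24\epsilon$. Consequently $\mathbf P(\sigma<D)\le4\epsilon/3+24\epsilon\le26\epsilon$, and
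$$d_{\rm TV}(\mathbf P,\mathbf P')=\mathbb E\big(1-(Z_D')^2\big)_+\le26\epsilon+2\,\mathbb E|1-Z'_\sigma|\le26\epsilon+10\sqrt\epsilon .$$
The new algorithm has error at most $\min\{1,27\epsilon+10\sqrt\epsilon\}\le13\sqrt\epsilon$. ∎

### B.2 The logarithm is necessary

Let $K=\lfloor(\log_2D)/(2+2\alpha)\rfloor$ and $\theta_i=2^i/D$. Let $q$ be the all-zero sequence with probability $1-\epsilon$, and otherwise $\operatorname{Bernoulli}(\theta_i)^{\otimes D}$ for a uniform $i\in[K]$.

One tempered round produces a nonzero sequence with probability at most $D(2\theta_K)^{1+1/\alpha}=O(D^{-1/(2\alpha)})$. Its error is thus at most $\epsilon+o(1)$.

Put $s=D2^{-K}$. After $t$ zeros, the marginal probability of a one is at least
$$\frac\epsilon K\max_i\theta_i(1-\theta_i)^t\ge\frac{\epsilon}{e^4K(t+s)}.$$
Here we take $i=K$ if $t<s$, and otherwise an $i$ with $1/t\le\theta_i\le2/t$.

Fix the private randomness of an unbiased $n$-round algorithm. Let $0=t_0\le\dots\le t_n=D$ be its round boundaries along the all-zero run. The ratios $\rho_\ell=(t_\ell+s)/(t_{\ell-1}+s)$ have product at least $2^K$. By the AM–GM inequality,
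$$\sum_\ell(\rho_\ell-1)\ge n(2^{K/n}-1)\ge\frac{(K\log2)^2}{2n}.$$
The all-zero output therefore has probability at most
$$\exp\Big(-\frac\epsilon{e^4K}\sum_\ell(\rho_\ell-1)\Big)\le e^{-\epsilon K/(228n)}.$$
If $n\le\epsilon K/500$, this is below $1/4$, whereas $q(0)\ge3/4$. ∎

## C Proofs for Ising models

### C.1 Conditional marginals

We use Theorem 1 of Eldan, Koehler and Zeitouni (2022). It states that if $\nu(x)\propto\exp(\frac12x^\top Mx+h^\top x)$ with $0\preceq M\prec\mathrm{Id}$, then
$$(1-\|M\|)\operatorname{Var}_\nu\varphi\le\sum_j\mathbb E_\nu\operatorname{Var}_\nu(\varphi|x_{-j})$$
for all $\varphi$. Adding a multiple of the identity to $M$ does not change $\nu$. So for any field and any coupling matrix of norm at most $1/4$,
$$\operatorname{Var}_\nu\varphi\le2\sum_j\mathbb E_\nu\operatorname{Var}_\nu(\varphi|x_{-j})\le2\sum_j\mathbb E_\nu(\partial_j\varphi)^2,\tag{3}$$
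where $\partial_j\varphi$ is half the difference between the values at $x_j=1$ and $x_j=-1$.

**Lemma 5.** *Let $\|J\|\le\lambda\le1/4$. At a state with masked set $U$, let $m\in\mathbb R^U$ be the conditional means under $q_J$, and put $h_j=\sum_{i\notin U}J_{ji}x_i$ for $j\in U$. Then $|m|\le2\lambda\sqrt D$ and $|m-\tanh h|\le3\lambda^2\sqrt D$.*

*Proof.* The conditional law is an Ising model, and $m_j=\mathbb E\tanh(h_j+(J_{UU}x_U)_j)$. By (3), the argument has variance at most $2\lambda^2$. Since $|\tanh''|\le1$,
$$|m_j-\tanh(h_j+(J_{UU}m)_j)|\le\lambda^2 .$$
Hence $|m-\tanh h|\le\lambda|m|+\lambda^2\sqrt D$. Together with $|h|\le\lambda\sqrt D$, this gives both claims. ∎

A spin has *field* $u$ if its mean is $\tanh u$. The KL divergence between spins with fields $u$ and $u'$ is at most $(u-u')^2/2$, because $(\log\cosh)''\le1$.

### C.2 Proof of Theorem 3

Put $\lambda=\|J\|$ and $\zeta=\lambda^2\sqrt D$. We must prove the bound $C\sqrt\zeta$. We may assume $\zeta\le1$ and $\max\{1,\kappa\}\lambda\le1/4$. Constants depend only on $n$ and the $\alpha_\ell$.

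For $\tau\in[n]^D$, let $P_\tau$ generate the layers $\{j:\tau_j=\ell\}$ in increasing order. Given the earlier layers, the spins of a layer are independent with fields $\gamma_{\tau_j}h_j$, where $h_j=\sum_{i:\tau_i<\tau_j}J_{ji}x_i$.

**Lemma 6.** *Under every $P_\tau$, we have $\|v^\top x\|_{L^p}\le C_p|v|$ for all $v\in\mathbb R^D$ and $p\ge1$.*

*Proof.* We induct on the last layer meeting the support of $v$, simultaneously for all $p$. With $u_j=\gamma_{\tau_j}h_j$, write
$$v^\top x=v^\top(x-\tanh u)+v^\top u+v^\top(\tanh u-u).$$
The first term is a martingale with increments at most $2|v_j|$, so Azuma's inequality bounds its moments. The other terms vanish in the base case.

In general, the second term is a linear form in earlier layers with coefficient norm at most $C\lambda|v|$. For the third, use $|\tanh u_j-u_j|\le u_j^2$ and the inductive bound $\|u_j\|_{L^{2p}}\le C_p\lambda$. Its $L^p$ norm is at most $C_p\lambda^2\sqrt D\,|v|\le C_p|v|$. ∎

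**Step 1: linearizing each round.** Consider round $\ell$, with $\alpha=\alpha_\ell$, batch size $k=D/n$, $N$ masked positions and marginal means $m$. We claim that the law of the batch and its tokens is within total variation
$$C\Big(\sum_jm_j^4\Big)^{1/2}+C|m|/\sqrt D\tag{4}$$
of a uniform batch with independent spins of fields $\gamma_\ell m_j$. We may assume that all $|m_j|$ are below a small constant, since otherwise (4) is trivial.

Each sampler selects the $k$ smallest of independent exponential clocks. The rate of clock $j$ is:

- $1$ for Temp;
- $\frac12\sum_{s=\pm1}(1+sm_j)^{1+1/\alpha}$ for Moment;
- $(1+x_jm_j)^{1/\alpha}$ for MaskGIT, given the proposal $x_j$.

In each case, the marginal density of the clock at $t$, relative to $\operatorname{Exp}(1)$, is even in $m_j$ and equals one at $m_j=0$. Its second derivative in $m_j$ is bounded by $C(1+t^2)e^{t/4}$. Its $\chi^2$ divergence from $\operatorname{Exp}(1)$ is therefore $O(m_j^4)$. By Pinsker's inequality, replacing the clocks by i.i.d. ones costs at most the first term of (4), and it makes the batch uniform.

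For Moment, Temp and the last round of MaskGIT, the selected spins are independent with fields $\gamma_\ell\operatorname{artanh}m_j=\gamma_\ell m_j+O(m_j^2)$. This proves (4) in those cases.

For an earlier round of MaskGIT, condition on the batch and on the smallest unselected clock $\theta$. The selected spins are then independent, with
$$\mathbb P(x_j=s)\propto(1+sm_j)\big(1-e^{-\theta(1+sm_j)^{1/\alpha}}\big).$$
Put $\psi(z)=z/(e^z-1)$. The function $u\mapsto\log(1-e^{-\theta e^u})$ has derivative $\psi(\theta e^u)\in[0,1]$, and its second derivative is bounded uniformly in $\theta$. The field of $x_j$ is thus $(1+\psi(\theta)/\alpha)m_j+O(m_j^2)$.

For i.i.d. clocks, $\theta$ is a sum of independent exponentials with rates $N,\dots,N-k$. So $\mathbb E|\theta-\theta_\ell|\le C/\sqrt D$, where $\theta_\ell=\log(1+1/(n-\ell))$. Since $\psi$ is Lipschitz and $1+\psi(\theta_\ell)/\alpha=\gamma_\ell$, (4) follows.

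Now let $h$ be the vector of Lemma 5 at the current state. That lemma gives
$$|m-h|+\Big(\sum_jm_j^4\Big)^{1/2}\le C\zeta+C\Big(\sum_jh_j^4\Big)^{1/2}.$$
We may therefore also replace the fields $\gamma_\ell m_j$ by $\gamma_\ell h_j$ at this cost. The resulting process has output law $\bar P=\mathbb E P_{\bar\tau}$, where $\bar\tau$ is uniform among assignments with equal layers. Under this process, $\mathbb E\sum_jh_j^4\le C\zeta^2$ by Lemma 6. Coupling round by round gives
$$d_{\rm TV}(P,\bar P)\le C(\zeta+\lambda)\le C\sqrt\zeta .$$

**Step 2: independent layers.** Let $\hat P=\mathbb EP_\tau$, where the $\tau_j$ are i.i.d. uniform. Moving randomly chosen surplus positions into deficient layers couples $\tau$ with $\bar\tau$. They differ on a set $\Delta$ with $\mathbb E|\Delta|\le\sqrt{nD}$.

Delete all couplings that touch $\Delta$. This turns $P_\tau$ and $P_{\bar\tau}$ into the same law $P^\circ$. Each field in $\Delta$ changes by $O(\lambda)$ in $L^2$, by Lemma 6. In each layer, the other fields change by a vector of norm at most $C\lambda\sqrt{|\Delta|}$.

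By the chain rule, both $\mathrm{KL}(P_\tau\|P^\circ)$ and $\mathrm{KL}(P_{\bar\tau}\|P^\circ)$ are at most $C\lambda^2|\Delta|$. Pinsker's inequality gives $d_{\rm TV}(\bar P,\hat P)\le C\sqrt\zeta$.

**Step 3: one-site conditionals of $\hat P$.** Put $K(a,b)=\gamma_{\max(a,b)}\mathbf 1\{a\ne b\}$ and $\kappa_b=\frac1n\sum_aK(a,b)$. The average of the $\kappa_b$ is $\kappa$. The joint law of the pairs $z_j=(\tau_j,x_j)$ is proportional to
$$\exp\Big(\sum_{i<j}K(\tau_i,\tau_j)J_{ij}x_ix_j-G\Big),\qquad G=\sum_j\log\cosh(\gamma_{\tau_j}h_j).$$

Call a random vector $e$ *negligible* if $\mathbb E|e|^2\le C\lambda^4D=C\zeta^2$. Taking conditional expectations of its coordinates preserves this property. Also, $Jv$ is negligible whenever $\mathbb E|v|^2\le C\lambda^2D$.

Let $f_j(b)=\sum_{i:\tau_i=b}J_{ji}x_i$, $F_j=\max_b|f_j(b)|$ and $H_j(a)=\sum_bK(a,b)f_j(b)$. These do not depend on $z_j$. By Lemma 6, $\|F_j\|_{L^4}\le C\lambda$, so $(F_j^2)_j$ is negligible.

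Let $o_j$ be the oscillation of $G$ as $z_j$ varies. The $j$-th term of $G$ is always at most $CF_j^2$. Changing $z_j$ to $(a,s)$ changes $h_i$, for $i\ne j$, by
$$J_{ij}\big(s\mathbf 1\{a<\tau_i\}-x_j\mathbf 1\{\tau_j<\tau_i\}\big).$$
Taylor's formula gives
$$o_j\le C\Big(F_j^2+\lambda^2+\sum_b|(Ju^b)_j|\Big),\qquad u^b_i=\gamma_{\tau_i}\tanh(\gamma_{\tau_i}h_i)\mathbf 1\{b<\tau_i\}.$$
Since $\mathbb E|u^b|^2\le C\lambda^2D$, the vector $(o_j)_j$ is negligible.

Given $z_{-j}$, the probability of $z_j=(a,s)$ is proportional to $e^{sH_j(a)-G}$. The softmax function has bounded first and second derivatives, so this probability is $(1+sH_j(a))/(2n)+O(F_j^2+o_j)$. Hence, up to a negligible vector,
$$\mathbb E[x_j|z_{-j}]=\frac1n\sum_aH_j(a)=\kappa(Jx)_j+\sum_iJ_{ji}x_i(\kappa_{\tau_i}-\kappa).$$

Given $x$, the last sum has mean $(Jv)_j$, where $v_i=x_i\,\mathbb E[\kappa_{\tau_i}-\kappa|x]$. The same conditional law shows that
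$$\mathbb P(\tau_i=a|x,\tau_{-i})=1/n+O(F_i+o_i).$$
Thus $\mathbb E|v|^2\le C\lambda^2D$, and $Jv$ is negligible. Conditioning on $x_{-j}$ and using $|\tanh u-u|\le u^2$, we obtain
$$\sum_j\mathbb E_{\hat P}\Big(\mathbb E_{\hat P}[x_j|x_{-j}]-\tanh(\kappa(Jx)_j)\Big)^2\le C\zeta^2.\tag{5}$$

**Step 4: from conditionals to the joint law.** Apply the first inequality of (3) to $\nu=q_{\kappa J}$ and $\varphi=\sqrt{\hat P/\nu}$. Let $p_j$ and $r_j$ be the probabilities of $x_j=1$ given $x_{-j}$ under $\hat P$ and $\nu$. Then
$$d_{\rm TV}(\hat P,\nu)^2\le1-(\mathbb E_\nu\varphi)^2\le2\sum_j\mathbb E_{\hat P}\Big(\sqrt{p_j(1-r_j)}-\sqrt{r_j(1-p_j)}\Big)^2 .$$
The last square is at most $(p_j-r_j)^2/\min\{r_j,1-r_j\}$. If $|(Jx)_j|\le1$, this is at most $C(p_j-r_j)^2$. Otherwise the square is at most $1\le(Jx)_j^4$.

By (5) and Lemma 6, $d_{\rm TV}(\hat P,\nu)\le C\zeta$. Adding the bounds of Steps 1 and 2 completes the proof. ∎

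### C.3 Proof of Theorem 4

Put $\lambda=D^{-3/10}$ and $\Lambda=\lambda\sqrt D=D^{1/5}$. Since $H^2=D\,\mathrm{Id}$, we have $\|J\|\le\lambda$. Also $J_{ij}^2=\Lambda^2/(4D^2)$ for $i\ne j$. We test with the statistic $\Phi(x)=\frac12x^\top Jx$, and we may assume that $D$ is large.

**The statistic under $q_{\kappa J}$.** Let $u=Jx$. Since $|Hx|=D$, every $x$ satisfies $|u|^2=\Lambda^2/4+O(1)$. Linear forms have mean zero, so (3) gives $\mathbb Eu_j^2\le2\lambda^2$ and then $\operatorname{Var}(u_j^2)\le16\lambda^4$. Hence $\sum_j\mathbb Eu_j^4=O(1)$, and
$$\mathbb E\Phi=\tfrac12\sum_j\mathbb E[u_j\tanh(\kappa u_j)]=\kappa\Lambda^2/8+O(1),\qquad\operatorname{Var}\Phi\le2\,\mathbb E|u|^2\le2\Lambda^2.\tag{6}$$
By Chebyshev's inequality, $d_{\rm TV}(q_{\kappa J},q_J)\to1$ for fixed $\kappa\ne1$. Since $\lambda D^{1/4}=D^{-1/20}$, Theorem 3 gives (a).

**The statistic under an unbiased algorithm.** Constants are now absolute. We may assume $n\le\Lambda$, so that $\sqrt n\lambda\le1/\Lambda$.

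Let $B_\ell$ be the batches and $U_\ell$ the masked set after round $\ell$. Let $\tau_j$ be the round of position $j$, and $\mu_j$ the mean with which $x_j$ is drawn. Put $y=x-\mu$ and $y^\ell=y\mathbf 1_{B_\ell}$. Given the history and $B_\ell$, the coordinates of $y^\ell$ are independent and centered, with absolute value at most two and variance at most one. For vectors $v^\ell$ known before the draws of round $\ell$,
$$\mathbb E\Big(\sum_\ell\langle y^\ell,v^\ell\rangle\Big)^2\le\mathbb E\sum_\ell|v^\ell\mathbf 1_{B_\ell}|^2.\tag{7}$$

Let $A_{ji}=J_{ji}\mathbf 1\{\tau_i<\tau_j\}$. Bounding the rows of each batch separately gives $\|A\|\le\sqrt n\lambda\le1/\Lambda$. Put $g=Ay$ and $s^\ell=J(y^1+\dots+y^\ell)$. Since $g_j=s_j^{\tau_j-1}$, telescoping gives
$$|g|^2=2\sum_\ell\langle y^\ell,J(s^{\ell-1}\mathbf 1_{U_\ell})\rangle+\sum_\ell|(Jy^\ell)\mathbf 1_{U_\ell}|^2 .$$

We have $\mathbb E|s^\ell|^2\le\Lambda^2$, so by (7) the first term has second moment at most $4n\lambda^2\Lambda^2\le4$. Each summand of the second term is a quadratic form in $y^\ell$ whose matrix has norm at most $\lambda^2$. Its conditional variance is at most $C\lambda^4|B_\ell|$, and its conditional mean is at most $|B_\ell||U_\ell|\Lambda^2/(4D^2)$. For every choice of batches,
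$$\sum_\ell|B_\ell||U_\ell|=\tfrac12\Big(D^2-\sum_\ell|B_\ell|^2\Big)\le\tfrac12(1-1/n)D^2 .$$
Since $\lambda^4D\le1$, we conclude that
$$|g|^2\le(1-1/n)\Lambda^2/8+E_1,\qquad\mathbb EE_1^2\le C.\tag{8}$$

Lemma 5, applied in each round, gives $|\mu-\tanh(Ax)|\le3\sqrt n\lambda\Lambda\le3$. Thus $|\mu|\le|g|+|\mu|/\Lambda+3$. With (8), this implies
$$\mathbb E|\mu|^2\le C\Lambda^2,\qquad\langle\mu,g\rangle\le|g|^2+E_2,\qquad\mathbb E|E_2|\le C\Lambda.\tag{9}$$

Expanding $x=\mu+y$, we have
$$\Phi=\langle\mu,g\rangle+\langle y,g\rangle+\tfrac12\sum_\ell(y^\ell)^\top Jy^\ell+\sum_\ell\langle y^\ell,J(\mu\mathbf 1_{\{\tau\le\ell\}})\rangle+\tfrac12\mu^\top J\mu .$$
Each term after the first is $O(\Lambda)$ in $L^1$:

- By (7), the second and fourth terms have second moments at most $\mathbb E|g|^2\le C\Lambda^2$ and $n\lambda^2\mathbb E|\mu|^2\le C$.
- The third is a martingale, because $J$ has zero diagonal. Its variance is at most $\sum_{i<j}J_{ij}^2\le\Lambda^2$.
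- The fifth has expected absolute value at most $C\lambda\Lambda^2\le C\Lambda$.

By (8) and (9),
$$\Phi\le(1-1/n)\Lambda^2/8+E_3,\qquad\mathbb E|E_3|\le C\Lambda .$$
By Markov's inequality, the event $\{\Phi>(1-\frac1{2n})\Lambda^2/8\}$ has probability at most $Cn/\Lambda$ under the algorithm. By (6) with $\kappa=1$, it has probability at least $1-Cn/\Lambda$ under $q_J$. This proves (b). ∎
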